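# The doubly exponential worst-case sample complexity of the visual classification method on nearly separated classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The visual classification method (VCM), a Gaussian kernel rule with a tuned scale, is known to converge to the Bayesian risk. We determine how long it can remain inaccurate on an easy family of problems: two classes in the unit ball of $\mathbb R^n$ that a hyperplane through the origin separates with margin $\gamma$, apart from outliers of total probability at most $\varepsilon$. Fix $0<\varepsilon<1/4$, $0<\gamma\le 1/5$ and $2\varepsilon<\alpha<1/2$. The sample size from which the best-tuned VCM has expected risk at most $\alpha$ on the whole family is
$$\exp\big((2/\sqrt3)^{\,n+o(n)}\big),\qquad n\to\infty .$$
The lower bound holds for every vote whose weights are nonnegative and do not increase with the Euclidean distance from the test point. It therefore also covers locally chosen scales and nearest-neighbor rules. The upper bound is attained by a scale drawn at random. On the same family, adding Gaussian noise to the test point makes the required sample size independent of $n$.

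**Keywords:** Curse of dimensionality; Outliers; Pattern classification; Visual classification method

## 1. Introduction

A pattern classifier is judged both by the risk to which it converges and by the amount of data it needs. For methods that let nearby samples vote, convergence is well understood [5]. The amount of data is usually described by the curse of dimensionality, that is, by exponential growth in the dimension $n$ [2,9,12].

The visual classification method (VCM) blurs the labeled sample with a Gaussian and takes the sign of the resulting image. Meng, Leung and Xu [8] proved that it converges to the Bayesian risk, and presented this as an advantage over support vector classification (SVC). They ended by asking how the method can be improved for moderate sample sizes, and how outliers affect it.

The purpose of this paper is to find the limit of any improvement that comes from choosing the scale or the radial window better. In high dimension we construct a smooth distribution on which a hyperplane with margin $1/5$ classifies 99% of the data correctly. On it, the VCM has expected risk at least $0.48$, however the scale is chosen, at all sample sizes from $10^6$ to $\exp((2/\sqrt3)^{n-o(n)})$. We also prove that $\exp((2/\sqrt3)^{n+o(n)})$ samples bring the expected risk down to $0.03$ for every distribution with such a hyperplane. The curse is thus doubly exponential, and its inner base is exactly $2/\sqrt3$.

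Earlier negative results are of three kinds. First, convergence can be arbitrarily slow [5, Chapter 7], and Lipschitz regression functions can require exponentially many samples [12, Chapter 19]. These bounds concern families that are hard for every method, whereas ours is learnable from a number of samples independent of $n$. Second, one point can be a neighbor of very many others. This is the hub phenomenon [11], which Aldaz [1] quantified for ball averages at a single radius. Third, local averaging can fail altogether in infinite dimension [3,10]. On the positive side, Zhao and Wan [16] give rates for robust kernel smoothing under poisoning in a fixed dimension. To our knowledge, neither a doubly exponential lower bound of the present kind nor a matching upper bound was known.

The main new ingredient is a set that has hubs of nearly the greatest possible strength at every one of its points and at every radius. Misleading one octave of scales then costs an outlier mass of only about $(2/\sqrt3)^{-n}$. A fixed mass of outliers can therefore mislead exponentially many octaves, and a doubly exponential sample is needed to see beneath them.

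Section 2 formulates the problem. Section 3 proves the upper and lower bounds. Section 4 compares the VCM with other classifiers and gives the repair by noise. Section 5 concludes.

## 2. Visual classification method and nearly separated classes

Let $X$ be the open unit ball of $\mathbb R^n$. Let $D_l=\{(x_i,y_i)\}_{i=1}^l$ be an i.i.d. sample from a distribution $F$ on $X\times\{-1,1\}$, and let $(x,y)$ be an independent test pair. The risk of a discriminant function $f$ is $R(f)=P\{f(x)\ne y\}$, and its minimum over all measurable $f$ is the Bayesian risk $OPT_F$. The discriminant function of the VCM at scale $\sigma>0$ is
$$f_{\sigma,D_l}(x)=\operatorname{sgn}\Big(\frac1l\sum_{i=1}^l y_i\,g(x-x_i,\sigma)\Big),\qquad g(x,\sigma)=\frac{e^{-|x|^2/2\sigma^2}}{(\sqrt{2\pi}\,\sigma)^n},$$
with either label assigned to $\operatorname{sgn}0$. In [8], the scale is selected by cross validation in an interval of fixed ratio around $l^{-1/(2n+2)}$. Here every scale is allowed.

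We consider two families of distributions.

- $\mathcal L_n(\varepsilon,\gamma)$ consists of those $F$ for which some unit vector $u$ satisfies $P\{y\langle u,x\rangle\ge\gamma\}\ge1-\varepsilon$.
- $\mathcal M_n(\varepsilon,\gamma)$ consists of those $F$ for which there are Borel sets $X_{1},X_{-1}$, at distance at least $2\gamma$ from each other, with $P\{x\in X_y\}\ge1-\varepsilon$.

Clearly $\mathcal L_n(\varepsilon,\gamma)\subset\mathcal M_n(\varepsilon,\gamma)$. We call the exceptional pairs *outliers*.

A *distance-weighted vote* is a rule that predicts $\operatorname{sgn}\sum_i w_iy_i$ at $x$, where the $w_i$ are nonnegative, not all zero, and
$$w_i\ge w_j\quad\text{whenever}\quad |x-x_i|\le|x-x_j| .$$
Subject to these conditions, the weights may depend measurably on $x$, on $D_l$, on auxiliary randomness and on $F$ itself.

**Remark 1.** The VCM is such a vote for any global or local choice of scale. So is a rule based on a positive radially nonincreasing window, or on a positive combination of several scales. When $x$ has a density, distance ties have probability zero, and the $k$-nearest-neighbor rule is included for any choice of $k$.

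Throughout, $B(x,r)$ denotes a closed ball and
$$\kappa=2/\sqrt3,\qquad 0.14<\ln\kappa<0.15 .$$

## 3. Theoretical conclusions on the sample complexity of the VCM

We begin with the upper bound. It needs no density and no smoothness.

**Theorem 1.** *Let $\varepsilon\ge0$, $0<\gamma\le1$ and $0<\delta<1$. Put*
$$t=(\delta/6)^2,\qquad b=\lceil n/t\rceil,\qquad J=\lceil\kappa^n/t^2\rceil,\qquad \sigma_j=\gamma\, n^{-1/2}\,b^{-2j-1}.$$
*If $F\in\mathcal M_n(\varepsilon,\gamma)$ and $l\ge e\,t^{-2}\sigma_{J-1}^{-n}$, then*
$$\frac1J\sum_{j=0}^{J-1}\mathbb E\,R(f_{\sigma_j,D_l})\le2\varepsilon+\delta .$$
*In particular, this holds whenever $\ln l\ge C(\delta,\gamma)\,n\ln(2n)\,\kappa^n$, for a suitable constant $C(\delta,\gamma)$.*

**Proof.** Let $\mu$ be the law of $x$ and let $\eta(x)=\mathbb E[y\mid x]$. Norms of functions are taken with respect to $\mu$. For a given scale, write $K(x)=e^{-|x|^2/2\sigma^2}$ and $Q=K*\mu$.

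**Step 1: A covering inequality.** For $0<q\le1$ and $z\in\mathbb R^n$,
$$I:=\int\frac{K(x-z)^{2q}}{Q(x)}\,d\mu(x)\le\big(q(2-q)\big)^{-n/2}. \tag{1}$$
This is an explicit form of the covering lemma of [6]. The use of positive definiteness below is akin to the comparison of spread with magnitude in [15].

By translation and scaling, take $z=0$ and $\sigma=1$. The integral is finite because $\mu$ has bounded support. Put $\psi=K^q/Q$ and $\Psi(\xi)=\int e^{i\langle\xi,x\rangle}\psi(x)\,d\mu(x)$, and let $\varphi_q$ be the density of $N(0,qI_n)$. From $2\psi(x)\psi(x')\le\psi(x)^2+\psi(x')^2$ we get
$$\int|\Psi|^2\varphi_1=\iint K(x-x')\psi(x)\psi(x')\,d\mu(x)\, d\mu(x')\le\int\psi^2Q\,d\mu=I .$$
Also $I=\int K^q\psi\,d\mu=\int\Psi\varphi_q$. By Cauchy–Schwarz, $I^2\le I\int\varphi_q^2/\varphi_1=I\,(q(2-q))^{-n/2}$, which proves (1).

Draw $x$ from $\mu$, and then draw $x'$ from $K(x-x')\,d\mu(x')/Q(x)$. Put $Th(x)=\mathbb E[h(x')\mid x]$ and $V=|x-x'|/\sigma$. For $\sigma\le1$ we have
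$$\|Th\|_2^2\le\kappa^n\|h\|_2^2,\qquad \mathbb E\,e^{V^2/4}\le e^{n/2},\qquad \int\frac{d\mu}{Q}\le e\,\sigma^{-n}. \tag{2}$$
The first bound follows from $\|Th\|_2^2\le\mathbb E\,h(x')^2$ and (1) with $q=1/2$, $z=x'$. The second uses $q=1/4$, $z=x'$ and $16/7<e$. The third uses $q=\sigma^2$, $z=0$.

**Step 2: Comparison with nested grids.** Let $a_j=\gamma n^{-1/2}b^{-2j}$, so that $a_j=b\sigma_j$ and $a_{j+1}=\sigma_j/b$. Shift all the cubic grids of sides $a_0,a_1,\dots$ by one independent vector, uniform on $[0,a_0)^n$. These grids are nested. Let $\eta_j$ be the conditional expectation of $\eta$ given the cell of side $a_j$.

Define $K_j,Q_j,T_j$ at scale $\sigma_j$, and put
$$\hat\eta_j(x)=\frac{1}{lQ_j(x)}\sum_{i=1}^ly_iK_j(x-x_i).$$
Then $f_{\sigma_j,D_l}=\operatorname{sgn}\hat\eta_j$, and
$$\hat\eta_j-\eta_j=(\hat\eta_j-T_j\eta)+T_j(\eta-\eta_{j+1})+T_j(\eta_{j+1}-\eta_j)+(T_j\eta_j-\eta_j).$$
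We bound the four terms in turn.

At each $x$, the first term has mean zero and variance at most $1/(lQ_j(x))$. By (2), its expected $L^1$ norm is at most $(e\sigma_j^{-n}/l)^{1/2}\le t$.

For the second term, let $\bar K_x$ be the cellwise $\mu$-average of $K_j(x-\cdot)$ on the grid of side $a_{j+1}$. Then
$$T_j(\eta-\eta_{j+1})(x)=\frac1{Q_j(x)}\int\big(K_j(x-x')-\bar K_x(x')\big)\eta(x')\,d\mu(x').$$
A cell has diameter $\sqrt n\,\sigma_j/b$. On the cell of $x'$, the function $\ln K_j(x-\cdot)$ therefore differs from its value at $x'$ by at most
$$\frac{\sqrt n\,V}{b}+\frac n{2b^2}\le\frac{V^2}{4b}+\frac{3n}{2b}.$$
By (2) and Jensen's inequality, the $L^1$ norm of the second term is at most
$$\mathbb E\,e^{V^2/(4b)+3n/(2b)}-1\le e^{2n/b}-1\le4t .$$

For the third term we use the pigeonhole principle over scales, as in quantitative differentiation theorems [14]. Martingale differences are orthogonal, so $\sum_j\|\eta_{j+1}-\eta_j\|_2^2\le1$. By (2), the average over $0\le j<J$ of the $L^1$ norm of this term is at most $(\kappa^n/J)^{1/2}\le t$.

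For the fourth term, the shifted grid of side $a_j$ separates $x$ from $x'$ with probability at most $\sqrt n\,|x-x'|/a_j=\sqrt n\,V/b$. By (2), $\mathbb EV^2\le2n$. The expected $L^1$ norm is thus at most $2\sqrt2\,n/b\le3t$.

Altogether,
$$\frac1J\sum_{j=0}^{J-1}\mathbb E\|\hat\eta_j-\eta_j\|_1\le9t=\delta^2/4. \tag{3}$$

**Step 3: The risk.** Let $\pi_j=(1-|\eta_j|)/2$ be the proportion of the minority label in a cell. Every cell has diameter at most $\gamma$, so it misses $X_1$ or $X_{-1}$. All its points with the corresponding label are outliers. Hence $\int \pi_j\,d\mu\le\varepsilon$.

Given the cell, the probability that $y\eta_j(x)\le\delta/2$ is at most $2\pi_j+\delta/2$. Indeed, it equals $\pi_j$ if $|\eta_j|>\delta/2$, and otherwise the stated bound is at least one.

An error of $f_{\sigma_j,D_l}$ requires $y\eta_j(x)\le\delta/2$ or $|\hat\eta_j(x)-\eta_j(x)|>\delta/2$. By (3) and Markov's inequality, the average expected risk is at most $2\varepsilon+\delta/2+\delta/2$. □

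Theorem 1 uses about $\kappa^n$ widely spaced scales. Can that many be necessary? The uniform measure on the unit sphere suggests how. One unit ball covers the sphere, but a unit ball centered on the sphere has mass only $\kappa^{-n+o(n)}$, by the classical cap estimate [13]. Outliers of about that mass at the center therefore win the vote at radius one. The next theorem produces the same effect at all radii at once.

**Theorem 2.** *Let $G_n=\kappa^ne^{-2n^{3/4}}$. For all sufficiently large $n$ there are a compact subset $S$ of the closed unit ball of $\mathbb R^{n-1}$ and a probability measure $\mu$ on $S$ with the following property. For every $0<r\le1$ there is a finite subset $H_r$ of that ball such that $S\subset\bigcup_{h\in H_r}B(h,r)$ and*
$$\mu(B(z,ur))\le\frac{e^{n(u^2-1)/3}}{G_n\,|H_r|}\qquad\text{for all }z\in S,\ 1\le u\le2 . \tag{4}$$
*Moreover, $\mu(B(z,r))\le r$ for all $z\in S$ and $0<r\le1$.*

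**Proof.** We first build a finite set that works on a long range of radii. Iterating it leaves short ranges on which the bound is weak. A product of several copies, whose weak ranges are disjoint, removes this defect.

All estimates below are for large $n$. Put
$$k=\lceil n^{1/3}\rceil,\qquad d=\Big\lfloor\frac{n-1}k\Big\rfloor,\qquad\lambda=\frac{2(d-3)}3,$$
$$\rho=2^{-1/\lambda},\qquad\theta=n^{-1/4},\qquad\omega=\kappa^{-d}e^{\theta d}\le1 .$$

**Step 1: A spherical estimate.** If $U,U'$ are independent uniform unit vectors in $\mathbb R^d$, then
$$\mathbb E|U-U'|^{-\lambda}\le2\sqrt d\,\kappa^{-d}. \tag{5}$$
Indeed, $c=\langle U,U'\rangle$ has density at most $\sqrt{d/(2\pi)}\,(1-c^2)^{(d-3)/2}$ on $[-1,1]$. Furthermore,
$$(1-c^2)^{(d-3)/2}(2-2c)^{-\lambda/2}=\Big(\frac{(1-c)(1+c)^3}4\Big)^{(d-3)/6}\le\kappa^{3-d},$$
with the maximum at $c=1/2$. Integration gives (5).

**Step 2: A finite set.** For each integer $1\le m\le n^2$ there is a set $A$ in the closed unit ball of $\mathbb R^d$, with $2^{m-1}\le|A|\le2^m$, such that:

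- (a) for $0\le j\le m$, the set $A$ is covered by at most $2^j$ balls of radius $\rho^j$;
- (b) $\sum_{a'\in A\setminus\{a\}}|a-a'|^{-\lambda}\le2^m\omega$ for every $a\in A$.

By (b), distinct points of $A$ are at distance at least $\rho^m$.

We use a Gaussian tree, as in Derrida's model [4], followed by the expurgation familiar from coding theory. To each binary word $v$ of length $1\le i\le m$ attach an independent centered Gaussian vector $\xi_v$. Its covariance is
$$\tfrac{1-\theta}d\big(\rho^{2(i-1)}-\rho^{2i}\big)I_d\quad\text{if }i<m,\qquad \tfrac{1-\theta}d\,\rho^{2(m-1)}I_d\quad\text{if }i=m .$$
For a word $w$ of length $m$ and $0\le j<m$, let $Z_j(w)$ be the sum of the $\xi_v$ over the prefixes $v$ of $w$ of length greater than $j$. Its covariance is $\frac{1-\theta}d\rho^{2j}I_d$. Put $a(w)=Z_0(w)$. Call $w$ *regular* if
$$(1-2\theta)\rho^{2j}\le|Z_j(w)|^2\le\rho^{2j}\qquad(0\le j<m).$$
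The standard bound $P\{|\chi_d^2/d-1|>\theta\}\le2e^{-d\theta^2/8}$ shows that $w$ is irregular with probability at most $2n^2e^{-d\theta^2/8}\le1/4$.

Suppose that the longest common prefix of $w$ and $w'$ has length $j<m$. Then $a(w)-a(w')=Z_j(w)-Z_j(w')$. These two vectors are independent, and their directions are uniform and independent of their lengths. For $s,s'>0$ and unit vectors $U,U'$ we have $|sU-s'U'|^2\ge ss'|U-U'|^2$. Thus (5) gives
$$\mathbb E\big[|a(w)-a(w')|^{-\lambda};\ w,w'\text{ regular}\big]\le2^j(1-2\theta)^{-\lambda/2}\cdot2\sqrt d\,\kappa^{-d}.$$
For given $w$ and $j$ there are $2^{m-j-1}$ such words $w'$. The sum of these expectations over all $w'\ne w$ is therefore at most
$$2^m\,m\sqrt d\,e^{0.8\theta d}\kappa^{-d}\le2^m\omega/4 .$$

Retain $w$ if it is regular and the sum of $|a(w)-a(w')|^{-\lambda}$ over regular $w'\ne w$ is at most $2^m\omega$. By Markov's inequality, each word is retained with probability at least $1/2$. Fix an outcome with at least $2^{m-1}$ retained words, and let $A$ consist of their points $a(w)$. These points are distinct, lie in the unit ball and satisfy (b).

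For (a) with $j<m$, take the centers $a(w)-Z_j(w)$, which depend only on the first $j$ letters of $w$. For $j=m$, take the points themselves.

**Step 3: Iteration.** Given integers $m_0,m_1,\ldots\in[1,n^2]$, take corresponding sets $A_0,A_1,\dots$ from Step 2. Put
$$s_0=1,\qquad s_{i+1}=s_i\rho^{m_i}/n,\qquad M_i=\prod_{h<i}|A_h| .$$
Let $S'=\{\sum_is_ia_i:a_i\in A_i\}$, and let $\mu'$ be the law of this sum when the digits $a_i$ are independent and uniform. Note that $\sum_{h\ge i}s_h\le(1+2/n)s_i$. Define
$$W(t)=e^{\lambda(1-t^2)/2},\qquad\text{so that}\qquad W(t)\le\min\{t^{-\lambda},e^{\lambda/2}\}.$$
Call a radius *exceptional* if it lies in $(s_i,3ns_i)$ for some $i\ge1$.

We claim that for each $0<r\le1$ the set $S'$ is covered by at most $N(r)$ balls of radius $(1+2/n)r$, where
$$N(r)\,\sup_{z\in S'}\int W\Big(\frac{|z-z'|}r\Big)d\mu'(z')\le\begin{cases}17\omega,&r\text{ not exceptional},\\ e^d,&r\text{ exceptional}.\end{cases} \tag{6}$$

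Choose $i$ with $s_{i+1}<r\le s_i$. If $r\ge s_i\rho^{m_i}$, let $j\ge0$ be the least integer with $s_i\rho^j\le r$. Fixing the digits before $a_i$ and applying (a) to $A_i$ gives a cover of the required radius. If $r<s_i\rho^{m_i}$, put $j=m_i$ and obtain the cover by fixing $a_i$ as well. In both cases we may take
$$N(r)=M_i2^j,\qquad\text{with}\quad j\le m_i,\quad 2^j\le2(s_i/r)^\lambda .$$

Now fix $z=\sum_h s_ha_h$. If the digits of $z'$ first differ from those of $z$ at index $h$, then
$$|z-z'|\ge s_h|a_h-a_h'|-4s_{h+1}\ge(1-4/n)\,s_h|a_h-a_h'| .$$
Each string $(a'_0,\dots,a'_h)$ has probability at most $2^{1-m_h}/M_h$, and $(1-4/n)^{-\lambda}\le2$. By (b), these $z'$ contribute at most $4\omega r^\lambda/(M_hs_h^\lambda)$ to the integral in (6).

Since $M_{h+1}s_{h+1}^\lambda\le\frac12M_hs_h^\lambda$, the indices $h\le i$ together contribute at most $8\omega r^\lambda/(M_is_i^\lambda)$. The points whose digits agree with those of $z$ through index $i$ contribute at most $2^{1-m_i}e^{\lambda/2}/M_i$. The left side of (6) is therefore at most
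$$16\omega+2^{1+j-m_i}e^{\lambda/2}.$$
This never exceeds $e^d$. If $r$ is not exceptional, then $r\ge3s_i\rho^{m_i}$, so $2^{j-m_i}\le2e^{-\lambda}$. The last term is then at most $4e^{-\lambda/2}\le\omega$. This proves (6).

**Step 4: A staggered product.** For $\beta=1,\dots,k$, apply Step 3 with $m_0=\beta n$ and $m_i=kn$ for $i\ge1$. Put $\tau=\rho^n$, so that $\tau\le2^{-k}<1/(3n)$. In the $\beta$th copy,
$$s_i=\frac{\tau^\beta}n\Big(\frac{\tau^k}n\Big)^{i-1}\qquad(i\ge1).$$
When these numbers are listed in decreasing order over all $\beta$ and $i$, consecutive ratios are $\tau$ or $\tau/n$. Hence each radius is exceptional for at most one copy.

Take the product of the $k$ sets and of the $k$ measures in $\mathbb R^{kd}\subset\mathbb R^{n-1}$, and put $\Lambda=(1+2/n)\sqrt k$. The product set lies in $B(0,\Lambda)$. It is covered by at most $\prod_\beta N_\beta(r)$ balls of radius $\Lambda r$. If $|z-z'|\le u\Lambda r$ with $1\le u\le2$, then $k\lambda/2\le n/3$ gives
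$$\prod_{\beta=1}^kW\Big(\frac{|z_\beta-z_\beta'|}r\Big)=\exp\Big(\frac\lambda2\Big(k-\frac{|z-z'|^2}{r^2}\Big)\Big)\ge e^{-n(u^2-1)/3-7}.$$

Divide all coordinates by $\Lambda$ to obtain $S$, $\mu$ and the sets of centers $H_r$. Project the centers onto the closed unit ball, which does not increase their distances to points of $S$. Multiplying the $k$ inequalities (6), we find
$$|H_r|\,\mu(B(z,ur))\le e^{n(u^2-1)/3+7}\,(17\omega)^{k-1}e^d .$$
Since $d(k-1)\ge n-k-d$ and $\theta dk\le n^{3/4}$,
$$e^{7+d}(17\omega)^{k-1}\le\kappa^{-n}e^{n^{3/4}+O(n^{2/3})}\le1/G_n .$$
This proves (4).

Finally, put $\Phi(r)=\sup_{z\in S}\mu(B(z,r))$. A ball of radius $r$ that meets $S$ lies in a ball of radius $2r$ centered in $S$. Hence $1\le|H_r|\Phi(2r)$. With (4), this gives $\Phi(r)\le\Phi(2r)/2$ for $r\le1$. Thus $\Phi(2^{-i})\le2^{-i-1}$ for $i\ge0$, and $\Phi(r)\le r$ follows by monotonicity. □

Because (4) holds at every point and radius, outliers placed at the centers can mislead a test point from all viewing distances simultaneously.

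**Theorem 3.** *Let $0<\varepsilon<1/4$ and $L_n=\exp(\kappa^ne^{-3n^{3/4}})$. For every $n\ge n_0(\varepsilon)$ there is $F\in\mathcal L_n(\varepsilon,1/5)$ with the following properties.*

1. *Both classes have $C^\infty$ densities with compact support in $X$, and $OPT_F=0$.*
2. *For every $l$ with $\varepsilon^{-3}\le l\le L_n$, with probability at least $1/2-2\varepsilon$ over $D_l$ and $(x,y)$, all distance-weighted votes misclassify $x$.*

*In particular, on this range of $l$ the VCM has expected risk at least $1/2-2\varepsilon$ for every choice of scale.*

**Proof.**

**Step 1: The distribution.** Take $S,\mu,H_r$ from Theorem 2. Put
$$r_j=e^{-j/n},\qquad J=\lceil2n\ln L_n\rceil,\qquad\zeta=\frac{r_J}{10n},$$
$$\nu=\frac12\delta_0+\frac1{2(J+1)}\sum_{j=0}^J\operatorname{Unif}(H_{r_j}),$$
where $\delta_0$ is the unit mass at the origin. Generate a labeled point in $\mathbb R^{n-1}\times\mathbb R$ as follows.

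| Component | Probability | Position | Label |
|---|---|---|---|
| Negative class | $1/2-\varepsilon$ | $(z,0)$, $z\sim\mu$ | $-1$ |
| Positive cluster | $1/2$ | $(0,1/2)$ | $+1$ |
| Outliers | $\varepsilon$ | $(h,3\zeta)$, $h\sim\nu$ | $+1$ |

Add to the position an independent vector with a $C^\infty$ density supported in $B(0,\zeta)$. Then apply the similarity $x\mapsto0.9\,(x-(0,1/4))$, and call the resulting distribution $F$.

The supports of the two classes are disjoint compact subsets of $X$, so the first assertion holds. The last coordinate separates the first two components with margin $0.9(1/4-\zeta)\ge1/5$. Thus $F\in\mathcal L_n(\varepsilon,1/5)$. A similarity preserves the order of distances, so from now on we use the coordinates before this map.

**Step 2: The positive label dominates the balls around a negative point.** Fix a negative test point $x$, and choose $z\in S$ with $|x-(z,0)|\le\zeta$. Let $P_\pm(t)$ be the probability that a training point has label $\pm1$ and lies in $B(x,t)$. We claim that
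$$P_+(t)\ge n^2P_-(t)\qquad\text{for }r_J+5\zeta\le t\le9/8 . \tag{7}$$

Suppose first that $r_j+5\zeta\le t<r_{j-1}+5\zeta$ with $1\le j\le J$. Some point of $H_{r_j}$ is within $r_j$ of $z$, and $t+2\zeta\le(1+2/n)r_j$. Therefore, by the definition of $\nu$ and by (4),
$$P_+(t)\ge\frac{\varepsilon}{2(J+1)|H_{r_j}|},\qquad P_-(t)\le\mu(B(z,t+2\zeta))\le\frac{e^2}{G_n|H_{r_j}|}.$$
The ratio of these two bounds is at least $\varepsilon e^{n^{3/4}}/(6e^2n)\ge n^2$.

Suppose next that $1+5\zeta\le t\le9/8$. The atom of $\nu$ at the origin gives $P_+(t)\ge\varepsilon/2$. Inequality (4) with $r=1$ and $u^2=1.3$ gives $P_-(t)\le e^{n/10}/G_n$, which is exponentially small. This proves (7).

For the remaining small radii, the last assertion of Theorem 2 gives
$$P_-(r_J+5\zeta)\le\mu(B(z,2r_J))\le2L_n^{-2}<\frac1{nl}. \tag{8}$$

**Step 3: Passage to the sample.** Let $N_\pm(t)$ count the training points with label $\pm1$ in $B(x,t)$. For $i\ge0$ put
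$$t_i=\inf\{t:P_-(t)\ge2^i/(nl)\},\qquad\inf\emptyset=\infty .$$
Let $U_i$ count the negative training points at distance strictly less than $t_i$ from $x$. It is binomial with mean at most $2^i/n$. In particular, $P\{U_0>0\}\le1/n$.

Suppose $t_i\le9/8$. By right continuity, $P_-(t_i)\ge2^i/(nl)$. Then (8) and (7) show that the binomial variable $N_+(t_i)$ has mean at least $2^in$. Chebyshev's inequality gives
$$P\{N_+(t_i)\le2^{i-1}n\}\le\frac4{2^in},\qquad P\{U_{i+1}\ge2^{i-1}n\}\le\frac{32}{2^in^3}\le\frac1{2^in}.$$
Sum over $i$. Outside an event of probability $11/n$, we have $N_-(t)=0$ for $t<t_0$, and
$$N_+(t)\ge N_+(t_i)>U_{i+1}\ge N_-(t)\qquad\text{whenever }t_i\le t<t_{i+1},\ t\le9/8 .$$

For $t>9/8$, the ball $B(x,t)$ contains the whole positive cluster, because $\sqrt{5/4}+2\zeta<9/8$. By Hoeffding's inequality, that cluster has more training points than the whole negative class, except with probability $e^{-l\varepsilon^2/2}\le\varepsilon$.

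Consequently, with probability at least $1-\varepsilon-11/n\ge1-2\varepsilon$, every ball centered at $x$ that contains a training point has a strict positive majority.

**Step 4: All votes fail.** For any admissible weights,
$$\sum_iw_iy_i=\int_0^{\max_iw_i}\ \sum_{i:\,w_i>s}y_i\ ds .$$
For $0\le s<\max_iw_i$, the set $\{i:w_i>s\}$ is nonempty and indexes exactly the training points in some ball centered at $x$. On the event of Step 3 the integral is therefore positive, and $x$ is misclassified. Integrating over negative test points gives a probability of at least $(1/2-\varepsilon)(1-2\varepsilon)\ge1/2-2\varepsilon$. □

This distribution satisfies the assumptions of the convergence theorem in [8], since the difference of its weighted class densities is continuous on $\overline X$. Its two classes can even be separated exactly by an affine hyperplane, with a very small margin.

The two bounds now combine. Let $l_n^*$ be the least integer with the following property: for every $l\ge l_n^*$ and every $F\in\mathcal L_n(\varepsilon,\gamma)$, some choice of scale gives the VCM expected risk at most $\alpha$. The choice may depend on $F$ and $D_l$.

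**Theorem 4.** *Fix $0<\varepsilon<1/4$, $0<\gamma\le1/5$ and $2\varepsilon<\alpha<1/2$. For all sufficiently large $n$,*
$$n\ln\frac2{\sqrt3}-3n^{3/4}\ \le\ \ln\ln l_n^*\ \le\ n\ln\frac2{\sqrt3}+O(\ln n).$$
*The same bounds hold if $\mathcal L_n$ is replaced by $\mathcal M_n$, if all distance-weighted votes are allowed, or both.*

**Proof.** For the upper bound, apply Theorem 1 with $\delta=\alpha-2\varepsilon$. For the lower bound, choose $0<\varepsilon'\le\varepsilon$ with $1/2-2\varepsilon'>\alpha$. Apply Theorem 3 with $\varepsilon'$ and $l=\lfloor L_n\rfloor$, and use
$$\mathcal L_n(\varepsilon',1/5)\subset\mathcal L_n(\varepsilon,\gamma)\subset\mathcal M_n(\varepsilon,\gamma).\qquad\square$$

Thus a Gaussian window whose scale is drawn uniformly from the list in Theorem 1 is optimal among all distance-weighted votes, to first order in $\ln\ln l$. Even knowledge of $F$ does not improve the base $2/\sqrt3$.

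## 4. Applications to the comparison and improvement of the VCM

### 4.1. Support vector classification and histograms

Consider the linear SVC that minimizes the empirical hinge loss over $|w|\le1/\gamma$. For inputs in the unit ball, its expected hinge risk exceeds the minimum over this set by at most $2/(\gamma\sqrt l)$ [12, Chapter 26]. If $F\in\mathcal L_n(\varepsilon,\gamma)$, the vector $u/\gamma$ has hinge risk at most $(1+1/\gamma)\varepsilon$. Hence
$$\mathbb E\,R(\mathrm{SVC})\le(1+1/\gamma)\varepsilon+\frac2{\gamma\sqrt l}.$$

Take $\varepsilon=0.01$, $\gamma=1/5$ and the distribution of Theorem 3. For all $10^6\le l\le L_n$, the SVC has expected risk at most $0.07$. On the same range, the VCM and every $k$-nearest-neighbor rule have expected risk at least $0.48$.

Even a histogram needs only singly exponentially many samples. Take cubes of diameter $\gamma\le1$. A volume comparison shows that at most $N=(9/\gamma)^n$ of them meet $X$. On $\mathcal M_n(\varepsilon,\gamma)$, the best cellwise rule has risk at most $\varepsilon$, as in Step 3 of Theorem 1. Using the empirical majority in each cell $C$ adds at most
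$$\sum_C\mathbb E\Big|\frac1l\sum_iy_i1_C(x_i)-\mathbb E[y1_C(x)]\Big|\le\sum_C\sqrt{P\{x\in C\}/l}\le\sqrt{N/l}.$$

### 4.2. Displacing the test point

Unlike a histogram, the VCM centers its window exactly at the test point, and Theorem 2 exploits this. Let $Z\sim N(0,I_n)$ be independent of everything else, and define the randomized rule
$$\tilde f_{\sigma,D_l}(x)=f_{\sigma,D_l}(x+\sigma Z).$$
Its analysis uses the chi-square method for Gaussian-smoothed empirical measures, as in [7].

**Theorem 5.** *For every $n$, every $F\in\mathcal L_n(\varepsilon,\gamma)$ and every $\sigma>0$,*
$$P\{\tilde f_{\sigma,D_l}(x)\ne y\}\le\varepsilon+e^{-\gamma^2/(2\sigma^2)}+\frac{e^{1/(2\sigma^2)}}{\sqrt l}.$$
*For $l\ge2$ and $\sigma^2=(1+\gamma^2)/\ln l$, the right side equals $\varepsilon+2\,l^{-\gamma^2/(2+2\gamma^2)}$.*

**Proof.** Put $\hat m(z)=l^{-1}\sum_iy_ig(z-x_i,\sigma)$ and $m=\mathbb E\hat m$. A discriminant function $f$, applied to $x+\sigma Z$, has risk $\frac12-\frac12\int fm$. The risk of $\operatorname{sgn}\hat m$ therefore exceeds the least such risk by at most $\int|\hat m-m|$. The function $\operatorname{sgn}\langle u,\cdot\rangle$ shows that the least risk is at most $\varepsilon+e^{-\gamma^2/(2\sigma^2)}$. Finally, by Cauchy–Schwarz,
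$$\Big(\mathbb E\int|\hat m-m|\Big)^2\le\int\frac{\operatorname{Var}\hat m(z)}{g(z,\sigma)}\,dz\le\frac1l\,\mathbb E\int\frac{g(z-x,\sigma)^2}{g(z,\sigma)}\,dz=\frac{\mathbb E\,e^{|x|^2/\sigma^2}}l\le\frac{e^{1/\sigma^2}}l .\qquad\square$$

## 5. Conclusion and discussion

Under the assumptions of Theorem 4, the worst-case sample complexity of the best-tuned VCM on nearly separated classes is $\exp((2/\sqrt3)^{n+o(n)})$. No other distance-weighted vote has a smaller inner base. When the separation is by a hyperplane, displacing the test point by Gaussian noise removes the dependence on the dimension.

The lower bound is asymptotic, and our proof needs a very large $n$. Its densities are smooth but have structure on exponentially many scales, so it makes no prediction about typical data sets. It also does not cover methods that learn the metric or edit the sample.

The upper bound uses a range of scales far wider than the interval proposed in [8], and we do not claim it for that interval. We have not determined the second-order term of $\ln\ln l_n^*$, nor the behavior for target risks between $\varepsilon$ and $2\varepsilon$.
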